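\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\begin{document}

\title{On the global convergence and the optimal oracle complexity of a conditional gradient method for constrained nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear systems over a compact convex set which is accessed through a linear optimization oracle. A Levenberg--Marquardt conditional gradient method with approximate Jacobians is shown to converge globally without any hypothesis on the steps it computes. Under a slope condition on the problem, it needs as few Jacobians as the known bounds for unconstrained systems allow, and we bound its total number of oracle calls. In high dimension and in a wide range of the parameters, this last bound is optimal up to an absolute constant, even among randomized algorithms which know the system in closed form.
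\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:int}

Let $\Omega\subset\R^n$ be open, let $F:\Omega\to\R^m$ be continuously differentiable, and let $C\subset\Omega$ be nonempty, compact and convex. This paper deals with the problem
\begin{equation}\label{eq:p}
F(x)=0,\qquad x\in C,
\end{equation}
when $C$ is handled by a linear optimization (LO) oracle, that is, a routine which minimizes linear functions over $C$.

For $m=n$, the methods in \cite{GM17,GO18a} take a Newton-like step and restore feasibility by a conditional gradient (CondG) procedure. Gon\c calves and Oliveira \cite{GO} added a nonmonotone linesearch and obtained the GIQN-CondG method. Their main result \cite[Theorem~5]{GO} assumes that $F'$ is Lipschitz continuous, that the approximate Jacobians have bounded inverses, and that the relative errors of the inner solvers are bounded. It states that $F(x_k)\to0$ if the computed feasible directions $\tilde s_k$ eventually satisfy
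\begin{equation}\label{eq:old}
\|F(x_k)+F'(x_k)\tilde s_k\|\le\delta\|F(x_k)\|,
\end{equation}
where $\delta<1-3\alpha$ and $\alpha$ is the linesearch parameter. Condition \eqref{eq:old} concerns the run of the algorithm, and it can fail on very simple problems (see Remark~\ref{rem:ass}). Moreover, the theorem gives no estimate of the work needed to solve \eqref{eq:p}.

Related and later work addresses parts of these questions. Levenberg--Marquardt and Gauss--Newton methods with inexact projections were globalized in \cite{GGO,GMe}, with asymptotic convergence results. Complexity bounds for methods which use exact projections appear in \cite{MMP,MOT}. Without constraints, suppose that $F'$ is $L$-Lipschitz, that $\|F(x_0)\|\le R$, and that the gradient of $\|F\|$ has norm at least $\mu$ away from the roots. Then
\begin{equation}\label{eq:jac}
O\Big(1+\frac{LR}{\mu^2}+\ln\ln\Big(4+\frac{\mu^2}{L\eps}\Big)\Big)
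\end{equation}
Jacobians suffice to reach $\|F(x)\|\le\eps$, and the term $LR/\mu^2$ is unavoidable for Gauss--Newton-type methods; see Nesterov \cite{Nes} and Yudin and Gasnikov \cite{YG}. The standard estimates for the CondG method applied directly to $\|F\|^2$ \cite{LJ} bound the number of LO calls, but that method spends one Jacobian per call. Schemes which count derivatives and LO calls separately are known for convex minimization \cite{LZ,TT} and for stationary points \cite{QLX}. Lower bounds on LO calls are known for convex minimization \cite{GL,Jag,Lan,Pok1,Pok2}. To our knowledge, the number of LO calls needed to solve \eqref{eq:p} has not been determined.

The aim of this paper is to remove hypothesis \eqref{eq:old} and to determine this number. We apply the CondG procedure to a regularized linearization of $F$, and prove the following for the resulting method.
\begin{itemize}
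\item[i)] If the errors in the Jacobians tend to zero, then $F(x_k)\to0$ as soon as feasible directions satisfying \eqref{eq:old} merely \emph{exist}, with any $\delta<1$. Neither Lipschitz continuity nor invertibility is needed (Theorem~\ref{th:glob}).
\item[ii)] If $F'$ is $L$-Lipschitz and the slope of $\|F\|$ on $C$ is at least $\mu$, then the iterates converge to a solution (Theorem~\ref{th:conv}). Let $G$ bound $\|F'\|$ on $C$ and let $D$ bound the diameter of $C$. When $L$ is known up to a constant factor, a point $x\in C$ with $\|F(x)\|\le\eps$ is found with \eqref{eq:jac} approximate Jacobians and $O(\mathcal N)$ LO calls (Theorem~\ref{th:comp}), where
\begin{equation}\label{eq:N}
\mathcal N=(G^2+LR)D^2\left[\frac{L^2}{\mu^4}\ln\Big(1+\frac{R}{\eps+\mu^2/L}\Big)+\frac1{\eps^2}\right].
\end{equation}
\item[iii)] If $R\le\min\{G^2/L,LD^2\}$, $\mu\le G/4$ and $\eps\le R/20$, then every algorithm needs $\Omega(\mathcal N)$ LO calls in high dimension (Theorem~\ref{th:low}). This holds for randomized algorithms which know $F$ completely and may also test membership in $C$.
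\end{itemize}
The term $\eps^{-2}$ in \eqref{eq:N} is the familiar cost of the LO oracle for linear systems. The other term is the cost of nonlinearity, and it is sharp including the logarithm. The hard examples have a single nonlinear equation, which is quadratic, and their residual has no stationary point in $C$ other than the solution.

Section~\ref{sec:alg} contains the method and its convergence analysis. Section~\ref{sec:low} is devoted to the lower bound.
\\[2mm]
\noindent{\bf Notation:} Vectors carry the Euclidean norm and matrices the operator norm, unless a subscript indicates otherwise. We write $\phi(x)=\|F(x)\|$ and $\phi_k=\phi(x_k)$. The positive numbers $D$ and $G$ satisfy $\operatorname{diam}C\le D$ and $\|F'(x)\|\le G$ on $C$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The algorithm and its global convergence}\label{sec:alg}

We first state the global Levenberg--Marquardt conditional gradient (GLM-CondG) method, and then study its convergence and its cost.

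\subsection{GLM-CondG method}

\hrule\medskip
\noindent{\bf GLM-CondG method}
\medskip\hrule
\begin{description}
\item[(S.0)] (Initialization) Take $x_0\in C$, $\sigma_0>0$, $\eps\ge0$ and $k=0$.
\item[(S.1)] (Stopping test) If $\phi_k\le\eps$, {\bf stop}.
\item[(S.2)] (Model) Take an approximation $M_k$ of $F'(x_k)$ and define
\[
q_k(u)=\|F(x_k)+M_k(u-x_k)\|^2+\sigma_k\phi_k\|u-x_k\|^2 .
\]
\item[(S.3)] (Trial point) Compute $y_k=\mathrm{CondG}(q_k,x_k,\eps)$ and $p_k=\max\{\sqrt{q_k(y_k)},\eps/2\}$.
\item[(S.4)] (Acceptance test) If $\phi(y_k)\le\min\{(\phi_k+p_k)/2,\,2p_k\}$, call the iteration \emph{successful} and put $x_{k+1}=y_k$, $\sigma_{k+1}=\sigma_k$. Otherwise put $x_{k+1}=x_k$, $\sigma_{k+1}=2\sigma_k$.
\item[(S.5)] (Update) Increase $k$ by one and return to {\bf (S.1)}.
\end{description}
\hrule\bigskip

\hrule\medskip
\noindent{\bf CondG procedure} $z=\mathrm{CondG}(q,x,\eps)$
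\medskip\hrule
\begin{description}
\item[P0.] Start from $z_1=x$, $t=1$.
\item[P1.] Call the LO oracle for a minimizer $u_t$ of $\langle\nabla q(z_t),\cdot\rangle$ over $C$, and put $g_t=\langle\nabla q(z_t),z_t-u_t\rangle$.
\item[P2.] If $g_t\le\min\{q(x)-q(z_t),\,q(z_t)/2\}$ or $q(z_t)\le\eps^2/4$, return $z=z_t$.
\item[P3.] Let $z_{t+1}$ minimize $q$ on the segment $[z_t,u_t]$, increase $t$ by one and return to {\bf P1}.
\end{description}
\hrule\bigskip

\begin{remark}
i) The model $q_k$ is that of Nesterov's method of three squares (see \cite{YG}), and it was used with constraints in \cite{MOT}. Running CondG steps on a fixed model in order to save derivatives is the sliding idea of \cite{LZ}. The relative stopping rule in P2 is what lets us control both costs at once.
ii) Each iteration uses one matrix $M_k$ and one new value of $F$. No linear system is solved, and the minimization in P3 has a closed form.
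iii) Our hypotheses on $M_k$ are expressed through
\[
\zeta_k=\|M_k-F'(x_k)\|,
\]
and they can be met by finite differences. In this respect they differ from those of \cite{GO}, where $M_k$ may be far from $F'(x_k)$ provided that the resulting direction satisfies \eqref{eq:old}.
\end{remark}

\subsection{Global convergence analysis}

Throughout this subsection we write
\[
s_k=y_k-x_k,\qquad q_k^*=\min_Cq_k,\qquad \Delta_k=\phi_k^2-q_k^*,\qquad \Lambda_k=(\|M_k\|^2+\sigma_k\phi_k)D^2 .
\]
Note that $q_k^*>0$ and $0\le\Delta_k\le\phi_k^2$. The first lemma describes the output and the cost of the inner procedure.

\begin{lemma}\label{lem:condg}
The CondG procedure in (S.3) terminates, $p_k\le\phi_k$, and
\begin{itemize}
\item[i)] $\phi_k-p_k\ge\Delta_k/(4\phi_k)$ and $p_k^2\le\max\{2q_k^*,\eps^2/4\}$;
\item[ii)] $p_k\ge\phi_k/(1+\|M_k\|/\sqrt{\sigma_k\phi_k})$;
\item[iii)] if $\Delta_k>0$, it makes at most $4+16\Lambda_k/\Delta_k+32\Lambda_k/p_k^2$ LO calls.
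\end{itemize}
\end{lemma}
\begin{proof}
We omit the index $k$. Let $h_t=q(z_t)-q^*$. By convexity $h_t\le g_t$, and by P3
\begin{equation}\label{eq:step}
h_{t+1}\le h_t-\alpha g_t+\alpha^2\Lambda\qquad\forall\alpha\in[0,1].
\end{equation}
In particular $q(z_t)\le q(x)=\phi^2$, so $p\le\phi$. As in \cite{Jag}, the choice $\alpha=2/(t+1)$ and induction give $h_t\le4\Lambda/(t+1)$ for $t\ge2$.

If $\Delta=0$, then $g_1=0$ and the procedure stops at once. Otherwise let
\[
\theta=\tfrac12\min\{\Delta,\max\{q^*,\eps^2/4\}\},\qquad t_0=\max\{2,\lceil4\Lambda/\theta\rceil\}.
\]
Suppose that the procedure does not stop at some $t\ge t_0$. Then $h_t\le\theta$, so $q(x)-q(z_t)\ge\theta$. Also $q(z_t)/2\ge\theta$, and hence $g_t>\theta$. By \eqref{eq:step}, $h_t-h_{t+1}\ge\min\{\theta/2,\theta^2/(4\Lambda)\}$. This can happen at most $\max\{2,4\Lambda/\theta\}$ times. Thus the procedure stops after at most $4+8\Lambda/\theta$ calls.

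i) If $q(y)\le\eps^2/4$, then $p=\eps/2<\phi/2$ and both claims are clear. Otherwise $p^2=q(y)$, and the first test in P2 gives $q(y)-q^*\le\min\{\phi^2-q(y),q(y)/2\}$. Hence $\phi^2-p^2\ge\Delta/2$ and $p^2\le2q^*$, which proves the item.

ii) We have $\|F(x)+Ms\|\le p$ and $\|s\|\le p/\sqrt{\sigma\phi}$. It remains to use $\phi\le\|F(x)+Ms\|+\|M\|\|s\|$.

iii) By item (i), $1/\theta\le2/\Delta+4/p^2$.
\end{proof}

Consequently, $\{\phi_k\}$ is nonincreasing, and every successful iteration satisfies
\begin{equation}\label{eq:dec}
\phi_{k+1}\le\phi_k-\frac{\Delta_k}{8\phi_k},\qquad \phi_{k+1}\le2p_k .
\end{equation}
We next give a sufficient condition for success.

\begin{lemma}\label{lem:acc}
Let $\zeta,L\ge0$ satisfy $\|F(y_k)-F(x_k)-M_ks_k\|\le\zeta\|s_k\|+\frac L2\|s_k\|^2$. If
\[
\sigma_k\ge2L\qquad\text{and}\qquad\zeta^2\le\sigma_k\min\{\Delta_k/(8\phi_k),\,p_k\},
\]
then iteration $k$ is successful.
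\end{lemma}
\begin{proof}
Let $a=\|F(x_k)+M_ks_k\|$. Since $p_k^2-a^2\ge\sigma_k\phi_k\|s_k\|^2$ and $p_k+a\le2\phi_k$, we have $a\le p_k-\frac{\sigma_k}2\|s_k\|^2$. Therefore
\[
\phi(y_k)\le p_k+\zeta\|s_k\|-\frac{\sigma_k}4\|s_k\|^2\le p_k+\frac{\zeta^2}{\sigma_k}.
\]
By Lemma~\ref{lem:condg}(i), the last term is at most $\min\{(\phi_k-p_k)/2,p_k\}$.
\end{proof}

Our first theorem requires nothing of the problem beyond the standing hypotheses. It uses the continuous function
\[
\chi(x)=\max_{u\in C}\langle F(x),F'(x)(x-u)\rangle\ge0,
\]
which vanishes exactly at the stationary points of $\phi^2$ on $C$.

\begin{theorem}\label{th:glob}
Let $\{x_k\}$ be an infinite sequence generated by the GLM-CondG method with $\eps=0$ and $\zeta_k\to0$. Then $\liminf_k\chi(x_k)=0$. In particular, $F(x_k)\to0$ in each of the following cases:
\begin{itemize}
\item[i)] there is $\delta<1$ such that, for all large $k$, some $\tilde s_k\in C-x_k$ satisfies \eqref{eq:old};
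\item[ii)] every $x\in C$ with $\phi(x)\le\phi_0$ and $\chi(x)=0$ solves \eqref{eq:p}.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\chi(x_k)\ge2\gamma>0$ for all large $k$. Then $\phi_k\ge2\gamma/(GD)$. Since $\zeta_k\to0$, for large $k$ there is $u\in C$ with $\langle\nabla q_k(x_k),u-x_k\rangle\le-2\gamma$. Minimizing $q_k$ on $[x_k,u]$ gives $\Delta_k\ge\min\{\gamma,\gamma^2/\Lambda_k\}$. The sequences $\{M_k\}$ and $\{\Lambda_k/\sigma_k\}$ are bounded, and $\sigma_k\ge\sigma_0$. In view of Lemma~\ref{lem:condg}(ii), there is $\kappa>0$ such that
\[
\sigma_k\min\{\Delta_k/(8\phi_k),p_k\}\ge\kappa^2\qquad\text{for all large }k.
\]
As $F'$ is bounded and uniformly continuous on $C$, there is $L$ such that
\[
\|F(u)-F(x)-F'(x)(u-x)\|\le\frac\kappa2\|u-x\|+\frac L2\|u-x\|^2\qquad\forall x,u\in C.
\]
By Lemma~\ref{lem:acc} with $\zeta=\kappa$, every late iteration with $\sigma_k\ge2L$ is successful. Hence $\sigma_k$ is eventually constant. By \eqref{eq:dec}, $\phi_k$ then drops by the fixed amount $\kappa^2/\sigma_k$ at every iteration, which is impossible.

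In case (i) we have $\chi(x_k)\ge(1-\delta)\phi_k^2$. In case (ii), compactness gives an accumulation point which solves \eqref{eq:p}. In both cases $\liminf_k\phi_k=0$, and $\{\phi_k\}$ is monotone.
\end{proof}

The remaining results are quantitative and rest on two assumptions.

\begin{assumption}\label{as:lip}
The Jacobian $F'$ is Lipschitz continuous on $C$ with constant $L>0$.
\end{assumption}

\begin{assumption}\label{as:slope}
There is $\mu>0$ such that, for each $x\in C$ with $0<\phi(x)\le\phi_0$, some $u\in C\setminus\{x\}$ satisfies
\begin{equation}\label{eq:slope}
\langle F(x),F'(x)(u-x)\rangle\le-\mu\,\phi(x)\|u-x\| .
\end{equation}
\end{assumption}

Assumption~\ref{as:slope} is a constrained Polyak--\L ojasiewicz condition. It allows singular Jacobians, nonisolated solutions and solutions on the boundary of $C$. The following consequence is a standard fact on slopes \cite{AC}, and we include its short proof.

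\begin{lemma}\label{lem:level}
Let Assumption~\ref{as:slope} hold, and let $x\in C$ and $0\le\tau\le\phi(x)\le\phi_0$. Then there is $u\in C$ with $\|u-x\|\le\tau/\mu$ and $\phi(u)\le\phi(x)-\tau$. In particular, \eqref{eq:p} has a solution.
\end{lemma}
\begin{proof}
Fix $\mu'\in(0,\mu)$, and let $u$ minimize $\max\{\phi(\cdot),\phi(x)-\tau\}+\mu'\|\cdot-x\|$ over $C$. Comparison with $x$ gives $\phi(u)\le\phi(x)$ and $\mu'\|u-x\|\le\tau$. If $\phi(u)>\phi(x)-\tau$, Assumption~\ref{as:slope} provides a feasible direction at $u$ along which the first term decreases at rate at least $\mu$. The second term increases at rate at most $\mu'$, a contradiction. Now let $\mu'\uparrow\mu$ and use compactness.
\end{proof}

\begin{remark}\label{rem:ass}
i) The proof of \cite[Theorem~5]{GO} relies on \eqref{eq:old} and on a bound $\|\tilde s_k\|\le c\|F(x_k)\|$. If feasible directions with these two properties exist at each point of the level set, then Assumption~\ref{as:slope} holds with $\mu=(1-\delta)/c$.
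ii) The GIQN-CondG method can fail under Assumptions~\ref{as:lip} and \ref{as:slope}. Let $C=[0,1]^2$ and $F(a,b)=(1+b)(a,a^2)$. For $a>0$, inequality \eqref{eq:slope} holds with $u=(0,b)$ and $\mu=1$. The Jacobian is invertible there, and the Newton direction is $(0,-1-b)$. With exact Newton steps and exact projections, that method started at $(1,1)$ never leaves the edge $a=1$, on which $\phi\ge\sqrt2$.
\end{remark}

\begin{lemma}\label{lem:model}
Let Assumptions~\ref{as:lip} and \ref{as:slope} hold and let $\zeta_k\le\mu/8$. Take any $\bar\sigma\ge\max\{\sigma_k,2L\}$ and put $\nu=\mu^2/(2\bar\sigma)$. Then
\begin{itemize}
\item[i)] $\Delta_k\ge\phi_k\min\{\phi_k,\nu\}/4$;
\item[ii)] $q_k^*\le\phi_k^3/\nu$ whenever $\phi_k\le\nu$ and $\zeta_k^2\le L\phi_k/16$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:level} with $x=x_k$ and $\tau=\min\{\phi_k,\nu\}$. Since $L/\mu^2\le1/(4\nu)$, the resulting point $u$ satisfies
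\[
a:=\|F(x_k)+M_k(u-x_k)\|\le\phi_k-\tau+\frac{\zeta_k\tau}\mu+\frac{\tau^2}{8\nu},\qquad
q_k(u)\le a^2+\frac{\phi_k\tau^2}{2\nu}.
\]
Thus $a\le\phi_k-\frac34\tau$, and $q_k(u)\le\phi_k^2-\frac{15}{16}\phi_k\tau+\frac12\phi_k\tau$. This proves (i). In (ii) we have $\tau=\phi_k$ and $\zeta_k/\mu\le\frac18\sqrt{\phi_k/\nu}$. Hence $a\le\frac14\phi_k\sqrt{\phi_k/\nu}$, and $q_k(u)\le\phi_k^3/\nu$.
\end{proof}

When $\sigma_k\ge2L$ and $\zeta_k\le\mu/8$, item (i) with $\bar\sigma=\sigma_k$ gives $\sigma_k\Delta_k/(8\phi_k)\ge\min\{\sigma_k\phi_k/32,\mu^2/64\}$. Combined with Lemma~\ref{lem:acc}, this shows that iteration $k$ is successful if
\begin{equation}\label{eq:succ}
\sigma_k\ge2L,\qquad\zeta_k\le\mu/8,\qquad\zeta_k^2\le\sigma_k\min\{\phi_k/32,\,p_k\}.
\end{equation}
We now prove that the iterates converge, even if the errors $\zeta_k$ do not vanish.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:lip} and \ref{as:slope} hold. Let $\{x_k\}$ be an infinite sequence generated by the GLM-CondG method with $\eps=0$ and $\zeta_k\le\mu/8$ for all large $k$. Then $\{x_k\}$ converges to a solution of \eqref{eq:p}. If $\zeta_k=O(\phi_k)$, then $\phi_{k+1}=O(\phi_k^{3/2})$.
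\end{theorem}
\begin{proof}
Let $k$ be large and $\sigma_k\phi_k\ge\max\{2L\phi_0,(G+\mu)^2\}$. Then $p_k\ge\phi_k/2$ by Lemma~\ref{lem:condg}(ii), and \eqref{eq:succ} holds. The product $\sigma_k\phi_k$ grows only at unsuccessful iterations, where it doubles. Hence it is bounded, and infinitely many iterations are successful.

By Lemma~\ref{lem:model}(i) with $\bar\sigma=\max\{\sigma_k,2L\}$ and by \eqref{eq:dec}, each late successful iteration reduces $\phi_k$ by a fixed factor. Moreover, $q_k(y_k)\le\phi_k^2$ gives $\|s_k\|^2\le\phi_k/\sigma_0$. Therefore $\phi_k\to0$ and $\sum_k\|x_{k+1}-x_k\|<\infty$, which proves the first claim.

Now let $\zeta_k=O(\phi_k)$. By Lemma~\ref{lem:condg}(ii), $p_k/\phi_k^{3/2}$ is bounded away from zero, so the last inequality in \eqref{eq:succ} holds for all large $k$. Thus $\{\sigma_k\}$ is bounded and all late iterations are successful. Lemmas~\ref{lem:condg}(i) and \ref{lem:model}(ii), with a fixed $\bar\sigma$, give $\phi_{k+1}\le2p_k\le(8\phi_k^3/\nu)^{1/2}$ for large $k$.
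\end{proof}

The next theorem bounds the total work. Its hypothesis $\sigma_0\le4L$ can always be met by enlarging $L$.

\begin{theorem}\label{th:comp}
Let Assumptions~\ref{as:lip} and \ref{as:slope} hold, and let $0<\eps<\phi_0\le R$. Suppose that $\sigma_0\le4L$ and $\zeta_k\le\min\{\mu/8,\sqrt{L\eps}/4\}$ for all $k$. Put $J=\max\{0,\lceil\log_2(2L/\sigma_0)\rceil\}$. Then the GLM-CondG method finds $x_k\in C$ with $\|F(x_k)\|\le\eps$ after
\[
J+O\Big(1+\frac{LR}{\mu^2}+\ln\ln\Big(4+\frac{\mu^2}{L\eps}\Big)\Big)\ \text{ iterations}\qquad\text{and}\qquad O\big((1+J)\mathcal N\big)\ \text{ LO calls},
\]
where $\mathcal N$ is given by \eqref{eq:N} and the implied constants are absolute.
\end{theorem}
\begin{proof}
Before termination we have $\phi_k>\eps$ and $p_k\ge\eps/2$, so \eqref{eq:succ} holds whenever $\sigma_k\ge2L$. Hence at most $J$ iterations are unsuccessful, and $\sigma_k\le4L$. We use Lemma~\ref{lem:model} with $\bar\sigma=4L$ and $\nu=\mu^2/(8L)$. By \eqref{eq:dec}, successful iterations satisfy
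\begin{equation}\label{eq:dec2}
\phi_{k+1}\le\phi_k-\min\{\phi_k,\nu\}/32 .
\end{equation}
So $O(1+R/\nu)$ of them suffice to stop or to reach $\phi_k\le\nu/16$. From then on, a successful iteration gives $\phi_{k+1}\le\max\{\eps,(8\phi_k^3/\nu)^{1/2}\}$. Thus either the method stops or $e_k=8\phi_k/\nu\le1/2$ satisfies $e_{k+1}\le e_k^{3/2}$. This proves the bound on the iterations.

Assumption~\ref{as:slope} gives $\mu\le G$, and the existence of a solution gives $\phi_0\le GD$. Hence $\Lambda_k\le\Lambda:=4(G^2+LR)D^2$, and the numbers
\[
\beta_k=\frac1{\phi_k\min\{\phi_k,\nu\}}\ge\frac1{\phi_k^2}
\]
satisfy $\Lambda\beta_k\ge4$. By Lemmas~\ref{lem:condg}(iii) and \ref{lem:model}(i), iteration $k$ makes at most $65\Lambda\beta_k+32\Lambda/p_k^2$ calls.

Let $B$ be the sum of $\beta_k$ over the successful iterations. An unsuccessful iteration has the same $\beta_k$ as the next successful one, so $\sum_k\beta_k\le(1+J)B$. If $k$ is successful and $k'$ is the next successful iteration, then $1/p_k^2\le4/\phi_{k+1}^2\le4\beta_{k'}$. For the remaining iterations, of which there are at most $1+J$, we use $1/p_k^2\le4/\eps^2$. The number of calls is therefore $O\big((1+J)\Lambda(B+\eps^{-2})\big)$.

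It remains to estimate $B$. By \eqref{eq:dec2}, the terms with $\phi_k\le\nu$ grow geometrically, and their sum is at most $17/\eps^2$. For the other terms, the values $\phi_k$ lie in $(\bar\eps,R]$, where $\bar\eps=\max\{\nu,\eps\}$, and they are at least $\nu/32$ apart. If there are such terms, their sum is at most
\[
\frac1\nu\Big(\frac1{\bar\eps}+\frac{32}\nu\ln\frac R{\bar\eps}\Big)\le\frac{34}{\nu^2}\ln\Big(1+\frac R{\bar\eps}\Big).
\]
Since $\bar\eps\ge(\eps+\mu^2/L)/9$, we conclude that $\Lambda(B+\eps^{-2})=O(\mathcal N)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Worst-case examples}\label{sec:low}

This section shows that the number of LO calls in Theorem~\ref{th:comp} cannot be reduced. We fix positive parameters such that
\begin{equation}\label{eq:range}
R\le\min\{G^2/L,\,LD^2\},\qquad\mu\le G/4,\qquad\eps\le R/20,
\end{equation}
and note that $R\le GD$. Let $\mathcal P$ be the class of triples $(F,C,x_0)$ which satisfy Assumptions~\ref{as:lip} and \ref{as:slope}, the bounds $G$ and $D$, and $\phi(x_0)\le R$.

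An \emph{$(N,K)$-algorithm} receives the parameters, the point $x_0$ and a formula for $F$. It makes at most $N$ LO calls with nonzero vectors $c$, and at most $K$ tests of membership in $C$. Its queries and its output $\hat x$ are arbitrary measurable functions of the input, the previous answers and a random seed. It \emph{succeeds} if $\hat x\in C$ and $\phi(\hat x)\le\eps$. We let each LO call return the whole set of minimizers of $\langle c,\cdot\rangle$ over $C$, so the result does not depend on adversarial tie-breaking.

The examples are built from an integer $d\ge1$ and numbers
\[
R/4\ge\rho_0\ge\dots\ge\rho_{d-1}>\rho_d=0,\qquad w_l=\rho_{l-1}-\rho_l\quad(1\le l\le d).
\]
For even $n>2d$, write $x=(y,z)\in\R^{n/2}\times\R^{n/2}$ and define $F:\R^n\to\R^n$ by
\begin{equation}\label{eq:F}
F(y,z)=(f(y),0,\dots,0,Gz),\qquad f(y)=\rho_0-\frac L2\|y\|^2 .
\end{equation}
Let $b=D/4$. Given orthonormal vectors $a_0,\dots,a_d\in\R^{n/2}$, put
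\[
v_j=\Big(\sum_{l=1}^j\sqrt{2w_l/L}\,a_l,\ b\,a_j\Big)\quad(0\le j<d),\qquad
v_d=\Big(\sum_{l=1}^d\sqrt{2w_l/L}\,a_l,\ 0\Big).
\]
Then $v_d$ is the only root of $F$ in the simplex $S=\conv\{v_0,\dots,v_d\}$. To make $z$ small, a point of $S$ must spread its weight over many vertices. To make $f$ small, it must move this weight towards $v_d$. The oracle will reveal the vertices one at a time.

We use two choices of the data.
\begin{itemize}
\item[(A)] This choice is used only if $\rho:=1600\mu^2/L\le2^{-20}R$. We take
\[
h=\frac{2^{15}\rho^2}{G^2b^2},\qquad d=\Big\lfloor\frac1h\ln\Big(1+\frac R{4\rho}\Big)\Big\rfloor,\qquad\rho_j=\rho\,(e^{h(d-j)}-1).
\]
Here $hR\le\rho$, because $R\le GD$, and $w_l\ge h\rho$ for all $l$.
\item[(B)] We take $d=\lfloor G^2b^2/(4\eps^2)\rfloor$ and
\[
\rho_0=\dots=\rho_{d-1}=\min\{R/4,\ Gb/(2\sqrt d),\ Lb^2/(2d)\}.
\]
\end{itemize}
The main step is to show that the residual has a large slope on all of $S$.

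\begin{lemma}\label{lem:slope}
For both choices and for every $x\in S\setminus\{v_d\}$, there is $x'\in S\setminus\{x\}$ such that
\[
A:=-\langle F(x),F'(x)(x'-x)\rangle\ge2\mu\,\phi(x)\|x'-x\| .
\]
\end{lemma}
\begin{proof}
Write $x=(y,z)=\sum_j\pi_jv_j$ for a probability vector $\pi$. Put $P_l=\sum_{j<l}\pi_j$, with $P_l=0$ for $l\le0$. We abbreviate $f=f(y)$ and $\phi=\phi(x)$. Then $y=\sum_l(1-P_l)\sqrt{2w_l/L}\,a_l$, and
\begin{equation}\label{eq:f}
f=\sum_{l=1}^dw_l\big(1-(1-P_l)^2\big)=\sum_{i,j}\pi_i\pi_j\max\{\rho_i,\rho_j\}\ge\sum_j\pi_j\rho_j .
\end{equation}
For an integer $k\ge1$ to be chosen, we shift the weights by $k$ places:
\[
x'=(y',z')=\sum_j\pi_jv_{\min\{j+k,d\}},\qquad s=(s_y,s_z)=x'-x .
\]
Let $r_l=P_l-P_{l-k}\in[0,1]$ for $0\le l\le d$. Then $r_0=0$, $\|r\|_1\le k$, and
\[
s_y=\sum_{l=1}^dr_l\sqrt{2w_l/L}\,a_l,\qquad s_z=-b\sum_{j=0}^{d-1}(r_{j+1}-r_j)a_j .
\]
Define
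\[
W=\sum_{l=1}^dw_lr_l=\sum_j\pi_j\big(\rho_j-\rho_{\min\{j+k,d\}}\big),
\]
so that $\frac L2\|s_y\|^2\le\|r\|_\infty W$. We have
\begin{equation}\label{eq:A}
A=fL\langle y,s_y\rangle-G^2\langle z,s_z\rangle,\qquad-\langle z,s_z\rangle\ge\tfrac12\|s_z\|^2,
\end{equation}
where the inequality follows from $\|z'\|\le\|z\|$. The coordinates of $y$ and $s_y$ along the vectors $a_l$ are nonnegative, and $L\langle y,s_y\rangle=f-f(y')-\frac L2\|s_y\|^2$. Hence
\begin{equation}\label{eq:y}
L\langle y,s_y\rangle\ge\max\{0,\ f-f(y')-\|r\|_\infty W\}.
\end{equation}
Finally, $\|r\|_\infty^2\le\sum_j|r_{j+1}^2-r_j^2|\le2\|r\|\,\|s_z\|/b$ and $\|r\|^2\le\|r\|_\infty\|r\|_1$. This yields a discrete Gagliardo--Nirenberg inequality,
\begin{equation}\label{eq:GN}
\|r\|_\infty^3\le4\|r\|_1\|s_z\|^2/b^2 .
\end{equation}

\emph{Choice (A), when $f\ge\max\{\rho,G\|z\|\}$.} Take $k=\lceil\rho/(hf)\rceil$. Since $hf\le\rho$, we have $\rho/f\le hk\le2\rho/f$. The definition of $\rho_j$ gives
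\[
\rho_j-hk(\rho_j+\rho)\le\rho_{\min\{j+k,d\}}\le e^{-hk}\rho_j .
\]
By \eqref{eq:f}, it follows that $W\le hk(f+\rho)\le4\rho$ and $f-f(y')\ge(1-e^{-\rho/f})f\ge\rho/2$.

If $\|r\|_\infty\le1/16$, then \eqref{eq:y} gives $L\langle y,s_y\rangle\ge\rho/4$. Otherwise \eqref{eq:GN} gives $G^2\|s_z\|^2\ge2^{-14}G^2b^2/k\ge f\rho$. In both cases, \eqref{eq:A} implies
\[
A\ge E/4,\qquad E:=f\rho+G^2\|s_z\|^2>0 .
\]
Now $\phi\le\sqrt2f$ and $\|s_y\|^2\le8\rho/L$, so $\phi\|s_y\|\le4E/\sqrt{L\rho}$. Since $G^2\ge Lf$, we also have $E\ge2G\sqrt{f\rho}\,\|s_z\|\ge\sqrt{L\rho}\,\phi\|s_z\|$. As $\sqrt{L\rho}=40\mu$, we obtain $\phi\|s\|\le5E/(40\mu)\le A/(2\mu)$.

\emph{Choice (A), when $f<\max\{\rho,G\|z\|\}$.} Take $k=d$. Then $x'=v_d$, $s_z=-z$ and $f(y')=0$. Moreover $W\le f$ by \eqref{eq:f}, so $\|r\|_1\le f/(h\rho)$. Inequality \eqref{eq:GN} gives
\[
\|r\|_\infty^3\le2^{-13}fG^2\|z\|^2/\rho^3,\qquad\text{and hence}\qquad\|r\|_\infty\le\phi/(16\rho).
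\]
Thus $\|s_y\|^2\le\phi^2/(8L\rho)$. Since $\|s_z\|\le\phi/G\le\phi/\sqrt{L\rho}$, we get $\|s\|\le\phi/(20\mu)$.

If $G\|z\|\ge f$, then $A\ge G^2\|z\|^2\ge\phi^2/2$. Otherwise $f<\rho$ and $\phi\le\sqrt2\rho$, so $\|r\|_\infty\le1/2$. Then \eqref{eq:y} gives $A\ge f^2/2+G^2\|z\|^2\ge\phi^2/2$. In both cases $A\ge10\mu\phi\|s\|$.

\emph{Choice (B).} Take $k=d$ again. We have $\|z\|\ge bP_d/\sqrt d$, so
\[
f\le2\rho_0P_d\le G\|z\|,\qquad\|s_y\|=P_d\sqrt{2\rho_0/L}\le\|z\| .
\]
Therefore $A\ge G^2\|z\|^2\ge\frac G2\phi\|s\|\ge2\mu\phi\|s\|$.
\end{proof}

A random LO query on $S$ could reveal a late vertex. To prevent this, we thicken the vertices by decreasing amounts. This adapts the offsets used by Nemirovski \cite{Nem} for convex functions; we also use random orthonormal vectors as in \cite{WS}. For $\eta>0$, let $B_j$ be the closed ball with center $v_j$ and radius $(d-j)\eta$, and put
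\[
C=\conv\bigcup_{j=0}^dB_j,\qquad x_0=\frac1{j_0}\sum_{j<j_0}v_j,\qquad j_0=\Big\lceil\frac{4G^2b^2}{R^2}\Big\rceil\le\frac{2G^2D^2}{R^2}.
\]
The inequality $j_0\le d$ will be checked for both choices in the proof of Theorem~\ref{th:low}. Below, ``small $\eta$'' refers to a threshold which depends neither on $n$ nor on the vectors $a_j$.

\begin{lemma}\label{lem:class}
If $j_0\le d$ and $\eta$ is small, then $(F,C,x_0)\in\mathcal P$ and $\|x\|\le D$ on $C$.
\end{lemma}
\begin{proof}
The Jacobian of \eqref{eq:F} is $L$-Lipschitz and has norm $\max\{L\|y\|,G\}$. On $S$ we have $L\|y\|\le\sqrt{2L\rho_0}<G$. The squared diameter of $S$ and the squared norms of its points are at most $2\rho_0/L+2b^2<D^2$. Hence the required bounds by $G$ and $D$ hold on $C$ for small $\eta$. Also, $\phi(x_0)\le\rho_0+Gb/\sqrt{j_0}\le R$.

It remains to verify Assumption~\ref{as:slope}. For $\bar x=(\bar y,\bar z)=\sum_j\pi_jv_j\in S$, put $\ell(\bar x)=\eta\sum_j(d-j)\pi_j$. Then
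\[
C=\{\bar x+\ell(\bar x)e:\ \bar x\in S,\ \|e\|\le1\}.
\]
With $\omega=\eta d^{3/2}/b$, the Cauchy--Schwarz inequality gives $\ell(\bar x)\le\omega\|\bar z\|$ and $|\ell(\bar x')-\ell(\bar x)|\le\omega\|\bar x'-\bar x\|$ for $\bar x,\bar x'\in S$.

Let $x=\bar x+\ell(\bar x)e\ne v_d$, so that $\bar x\ne v_d$. Take $\bar x'$ from Lemma~\ref{lem:slope}, and put $u=\bar x'+\ell(\bar x')e\in C$. Since $\|\bar z\|\le\min\{b,\phi(\bar x)/G\}$, we have
\begin{gather*}
\|F(x)-F(\bar x)\|\le\omega\phi(\bar x),\qquad\|F'(x)-F'(\bar x)\|\le Lb\,\omega,\\
\|(u-x)-(\bar x'-\bar x)\|\le\omega\|\bar x'-\bar x\| .
\end{gather*}
For $\omega<1$, the vectors $F(x)$ and $u-x$ are nonzero. After normalization, they are within $2\omega$ of the normalized $F(\bar x)$ and $\bar x'-\bar x$, respectively. Hence
\[
\frac{\langle F(x),F'(x)(u-x)\rangle}{\phi(x)\|u-x\|}\le-2\mu+(4G+Lb)\,\omega,
\]
which is at most $-\mu$ for small $\eta$.
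\end{proof}

The next lemma says that an algorithm discovers at most one vertex per LO call. We write $S_i=\conv\{v_0,\dots,v_{i-1}\}$.

\begin{lemma}\label{lem:info}
Let $j_0+N\le d$, and suppose that $\phi\ge2\eps$ on $S_{j_0+N}$. Let $\eta$ be small, and let $n$ be large in terms of $\eta$, $K$, $d$ and $D$. If $(a_0,\dots,a_d)$ is a uniformly random orthonormal system, then every $(N,K)$-algorithm succeeds with probability at most $1/4$.
\end{lemma}
\begin{proof}
We condition on the seed, and we may assume that exactly $N$ calls and $K$ tests are made. Let $C_i=\conv\bigcup_{j\le i}B_j$, which depends only on $a_0,\dots,a_i$. Let $\Pi_i$ be the orthogonal projection onto the span of the vectors $(a_l,0)$ and $(0,a_l)$, $i\le l\le d$.

For each string in $\{0,1\}^K$, consider the following simulated run. The membership tests are answered by the string. The LO call number $t\in\{0,\dots,N-1\}$, with vector $c_t$, is answered by the set of minimizers over $C_{j_0+t}$. Denote the output by $c_N$.

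For $0\le t\le N$, the vector $c_t$ is a function of $a_0,\dots,a_{j_0+t-1}$. Given these vectors, each later $a_l$ is uniform on the unit sphere of a subspace of dimension at least $n/2-d$. So the conditional mean of $\|\Pi_{j_0+t}c_t\|^2$ is at most $(d+1)\|c_t\|^2/(n/2-d)$. By Markov's inequality and a union bound, the event
\begin{equation}\label{eq:good}
\|\Pi_{j_0+t}c_t\|\le\frac\eta{2D}\|c_t\|\qquad\text{for all }t\le N\text{ and all strings}
\end{equation}
fails with probability at most $2^{K+2}(d+1)^2D^2/(\eta^2(n/2-d))$. This is at most $1/4$ for large $n$. We show that the algorithm does not succeed on the event \eqref{eq:good}.

Let $t<N$, $i=j_0+t$ and $j>i$. The vector $v_j-v_i$ lies in the range of $\Pi_i$ and has norm at most $D$. Hence
\[
\min_{B_j}\langle c_t,\cdot\rangle-\min_{B_i}\langle c_t,\cdot\rangle=\langle c_t,v_j-v_i\rangle+(j-i)\eta\|c_t\|\ge\frac\eta2\|c_t\|>0 .
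\]
So $\langle c_t,\cdot\rangle$ has the same minimizers over $C$ and over $C_i$. By induction, the true run coincides with the simulated run for the string of its own membership answers.

Now let $i=j_0+N$, and suppose that the output $\hat x=c_N$ belongs to $C$. Then $\|\hat x\|\le D$, and $\hat x$ is within $d\eta$ of a point $\bar x=\sum_j\pi_jv_j\in S$. By \eqref{eq:good}, $\|\Pi_i\bar x\|\le(d+1)\eta$. The coordinate of $\bar x$ along $(0,a_j)$ is $b\pi_j$ for $j<d$. Its coordinate along $(a_d,0)$ is $\pi_d\sqrt{2w_d/L}$, and $w_d>0$. Therefore $\sum_{j\ge i}\pi_j=O(\eta)$ and $\operatorname{dist}(\hat x,S_i)=O(\eta)$, with constants independent of $n$ and of the vectors $a_j$. Since $\phi$ is $G$-Lipschitz on $C$, we get $\phi(\hat x)>\eps$ for small $\eta$.
\end{proof}

\begin{theorem}\label{th:low}
There is an absolute constant $c_*>0$ with the following property. For all parameters satisfying \eqref{eq:range} and every $K$, there are $n$ and a quadratic map $F:\R^n\to\R^n$ such that every $(N,K)$-algorithm with $N\le c_*\mathcal N$ succeeds with probability at most $1/4$ on some triple $(F,C,x_0)\in\mathcal P$.
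\end{theorem}
\begin{proof}
Since $LR\le G^2$, we have $\mathcal N\le2G^2D^2(T+\eps^{-2})$, where
\[
T=\frac{L^2}{\mu^4}\ln\Big(1+\frac R{\eps+\mu^2/L}\Big).
\]
By Lemmas~\ref{lem:class} and \ref{lem:info} and by averaging over the vectors $a_j$, it suffices to find, for one of the two choices, an index $i\le d$ such that $\phi\ge2\eps$ on $S_i$ and $i-j_0\ge c_*\mathcal N$. By \eqref{eq:f} and the Cauchy--Schwarz inequality,
\[
\phi\ge\max\{\rho_{i-1},\,Gb/\sqrt i\}\qquad\text{on }S_i .
\]

For choice (B), take $i=d$. Then $Gb/\sqrt d\ge2\eps$. Since $20\eps\le R\le GD$,
\[
d-j_0\ge G^2D^2\Big(\frac1{64\eps^2}-\frac3{R^2}\Big)\ge\frac{G^2D^2}{128\eps^2}.
\]
If $1600\mu^2/L>2^{-20}R$, then $T=O(R^{-2})=O(\eps^{-2})$, and the proof is complete.

Otherwise choice (A) is available. Take $i=d-\lceil h^{-1}\ln(1+2\eps/\rho)\rceil$, and put $X=R/(4\rho+8\eps)\ge2$. We have
\[
h(2+j_0)\le4hG^2D^2/R^2=2^{21}\rho^2/R^2\le2^{-19},
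\]
and so
\[
h(i-j_0)\ge\ln\frac{\rho+R/4}{\rho+2\eps}-h(2+j_0)\ge\frac12\ln X .
\]
In particular $i>j_0$, and $\rho_{i-1}\ge\rho_i\ge2\eps$. Moreover,
\[
1+\frac R{\eps+\mu^2/L}\le1+6400X\le X^{14},
\]
and $1/h$ is an absolute constant times $G^2D^2L^2/\mu^4$. Hence $i-j_0$ is at least an absolute constant times $G^2D^2T$. The better of the two choices proves the theorem.
\end{proof}

Theorem~\ref{th:comp} with $\sigma_0=2L$ and Theorem~\ref{th:low} give our final result.

\begin{corollary}
Under \eqref{eq:range}, the worst-case number of LO calls needed to solve the problems in $\mathcal P$, in all dimensions and to accuracy $\eps$, is of exact order $\mathcal N$, for deterministic and for randomized algorithms alike. The GLM-CondG method attains this order with \eqref{eq:jac} evaluations of $F$ and of an approximate Jacobian.
\end{corollary}

\begin{remark}
The upper bound of Theorem~\ref{th:comp} holds for all values of the parameters, but we claim its optimality only in the range \eqref{eq:range}. The examples have large dimension and singular Jacobians. They do not exclude better bounds in a fixed dimension, for sets with additional structure, or for systems whose Jacobian is invertible throughout $C$.
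\end{remark}

\end{document}
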